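# Exact minimaxity of discount dynamic linear models: a threshold and a characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic linear models with stochastic volatility are usually fitted by a conjugate recursion with a state discount factor $\delta$ and a volatility discount factor $\beta$. We ask for which random walks of the coefficients and the volatility the forecasts of this recursion are exact minimax under Kullback-Leibler risk. The random walk customarily written beside the recursion is not one of them. For $\beta>1/2$, we show that such a walk exists if and only if $\delta\le\beta$, and we construct it. If $\delta>\beta$, no exogenous latent process, Markov or not, has the reported forecasts and posteriors. We then drop normality and show that, for a drifting level, the constructed walks with normal errors are the only ones whose filter is carried by a running location and a running scale. We extend the construction to multivariate models, where a second condition on the degrees of freedom appears, and give an exact backward sampler for predictive synthesis.

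## 1 Introduction

Forecasts of a non-stationary series must follow both a drifting mean and a drifting volatility. The discount dynamic linear model (DLM) does both in closed form (West and Harrison, 1997, §10.8; Prado and West, 2010, §4.3), and it is the engine of dynamic Bayesian predictive synthesis (BPS: McAlinn and West, 2019). Takanashi and McAlinn (2019) proposed a decision theoretic justification. A random walk evolution is equivariant under changes of location and scale, so its Bayes forecast under the invariant prior has constant Kullback-Leibler (KL) risk and is minimax.

That argument concerns the exact posterior of the random walk, whereas computations use the conjugate recursion. The two are commonly identified (e.g. Triantafyllopoulos, 2008; Woitschig and West, 2026). They differ, because uncertainty about yesterday's coefficients is measured on yesterday's scale. Exact filters are known when the volatility is constant, and when the mean is known (Smith and Miller, 1986; Shephard, 1994; Uhlig, 1994; Windle and Carvalho, 2014). With unknown regression coefficients, Uhlig (1997) needed importance sampling. We therefore ask the reverse question: *for which random walks, if any, is the recursion the minimax forecaster?* This is a location-scale version of the question that Muth (1960) answered for exponential smoothing.

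A satisfactory answer has to meet three requirements. First, it should concern forecasts, since posteriors for latent quantities cannot be checked against data. Second, the evolution of the state must not depend on the observations, or the question becomes trivial. Third, the steps of the walk should have no assumed parametric form, or a negative answer says little.

We make three contributions. First, we show that the answer is governed by the threshold $\delta\le\beta$: the mean must be forgotten at least as fast as the volatility (Section 3). Second, we allow general error laws and general location-scale recursions, and show that no other exact filter arises (Section 4). Third, we solve the corresponding existence problem for multivariate models and derive an exact backward sampler for BPS (Section 5). The results are theoretical, and the longer proofs are in the supplementary material.

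## 2 Preliminaries

### 2.1 Data generating process

The covariates $x_t\in\mathbb R^p$ are fixed and nonzero, and the least eigenvalue of $\sum_{s\le t}x_sx_s^\top$ tends to infinity. A *random walk model* is

$$y_t=x_t^\top\theta_t+\sigma_t\varepsilon_t,\qquad \theta_t=\theta_{t-1}+\sigma_{t-1}\eta_t,\qquad \sigma_t=\sigma_{t-1}\tau_t. \tag{1}$$

We write $v_t=\sigma_t^2$ and $\phi_t=1/v_t$. The state $g_t=(\theta_t,\sigma_t)$ lies in the group $G=\mathbb R^p\times(0,\infty)$ with product $(a,b)(\theta,\sigma)=(a+b\theta,b\sigma)$. Thus $g_t=g_{t-1}\xi_t$, with step $\xi_t=(\eta_t,\tau_t)$. The initial state is $g_0=h\xi_0$, where $h=(m_0,\sqrt{S_0})$ is an initial estimate known to the forecaster.

All the $\xi_t$ and $\varepsilon_t$ are independent. The law of $\xi_t$ is arbitrary and may change with $t$, and its two components may be dependent. Except in Section 4, the errors $\varepsilon_t$ are standard normal.

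### 2.2 Equivariant model

Let $NG(m,C,n,S)$ be the law under which $\phi\sim\mathrm{Ga}(n/2,S/2)$, with $S/2$ the rate, and $\theta\mid\phi\sim N(m,C/\phi)$. Given $\delta,\beta\in(0,1]$, $C_0\succ0$ and $n_0>0$, the *discount DLM* is the recursion

$$\begin{aligned}
&R_t=C_{t-1}/\delta,\qquad \nu_t=\beta n_{t-1},\qquad Q_t=1+x_t^\top R_tx_t,\qquad e_t=y_t-x_t^\top m_{t-1},\\
&m_t=m_{t-1}+R_tx_te_t/Q_t,\qquad C_t=R_t-R_tx_tx_t^\top R_t/Q_t,\\
&n_t=\nu_t+1,\qquad S_t=\beta S_{t-1}+e_t^2/Q_t .
\end{aligned}\tag{2}$$

For $g_t$ it reports the prior $NG(m_{t-1},R_t,\nu_t,\beta S_{t-1})$ and the posterior $NG(m_t,C_t,n_t,S_t)$. Its forecast of $y_t$ is Student with $\nu_t$ degrees of freedom, center $x_t^\top m_{t-1}$ and squared scale $Q_t\beta S_{t-1}/\nu_t$.

The volatility evolution attached to (2) is

$$v_t=\beta v_{t-1}/\gamma_t,\qquad \gamma_t\sim\mathrm{Beta}\big(\nu_t/2,\,(n_{t-1}-\nu_t)/2\big),\tag{3}$$

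with $\gamma_t=1$ if $\nu_t=n_{t-1}$. The *standard walk*, which is eq. (2) of Takanashi and McAlinn (2019), completes (3) by

$$\theta_t-\theta_{t-1}\sim N(0,\,v_tW_t),\qquad W_t=R_t-C_{t-1}.\tag{4}$$

The *corrected walk* completes it instead by

$$\theta_t-\theta_{t-1}\sim N(0,\,v_tR_t-v_{t-1}C_{t-1}).\tag{5}$$

Both laws are conditional on the volatilities. Since $v_t\ge\beta v_{t-1}$, the covariance in (5) is positive semidefinite whenever $\beta R_t\succeq C_{t-1}$, that is, whenever $\delta\le\beta$. The matrices $R_t$ and $C_t$ do not involve the responses, so both walks have the form (1).

## 3 Finite sample predictive properties

### 3.1 A set up for the statistical decision problem

Let $g_t^0=\xi_0\cdots\xi_t$ and $y_t^0$ be the process started from the identity. Then $g_t=hg_t^0$ and $y_t=x_t^\top m_0+\sqrt{S_0}\,y_t^0$.

The unknown parameter is the state at a fixed time $k\le t$, for example the current state as in Takanashi and McAlinn (2019). When it equals $g$, the forecaster observes $h=g(g_k^0)^{-1}$ and $y_{1:t-1}$. The risk of a forecast density $q$ is

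$$\mathcal R_t(g,q)=\mathbb E\,\mathsf{KL}\big(p(\cdot\mid g_t)\,\big\|\,q(\cdot\mid h,y_{1:t-1})\big),$$

where $p(\cdot\mid g_t)$ is the density of $y_t$ given the state. We call $q$ *exact minimax at $t$* if its maximum risk is finite and is the least possible.

This set up covers the usual invariant prior $d\theta\,dv/v$. If $h$ is computed by least squares from a training sample of size $n_0+p$ with constant state, then $\xi_0\sim NG(0,C_0,n_0,1)$.

### 3.2 Equivariance

A forecast is *equivariant* if, written as a forecast of $y_t^0$ from $y_{1:t-1}^0$, it does not depend on $h$. The discount DLM is equivariant. Let $q_t^*$ be the conditional density of $y_t^0$ given $y_{1:t-1}^0$, and let $r_t$ be its risk. The first lemma is the Hunt-Stein argument in the form that we need (Kiefer, 1957; Liang and Barron, 2004).

**Lemma 1.** *The minimax risk is $r_t$. An equivariant forecast $q$ has constant risk $r_t+\Delta_t$, where $\Delta_t=\mathbb E\,\mathsf{KL}(q_t^*\|q)$. Hence, if it is exact minimax at $t$, it equals $q_t^*$.*

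*Proof.* See Appendix A. ∎

From now on $h$ is held fixed, and we say that an equivariant forecast is *correct at $t$* if it equals $q_t^*$.

**Lemma 2.** *Let $\delta\le\beta$ and $\xi_0\sim NG(0,C_0,n_0,1)$. Under the corrected walk, all priors, posteriors and forecasts reported by (2) are the true conditional laws.*

*Proof.* Suppose the posterior at $t-1$ is the reported one, and condition on $y_{1:t-1}$. Beta-gamma algebra gives $\phi_t\sim\mathrm{Ga}(\nu_t/2,\beta S_{t-1}/2)$. Given $(v_{t-1},v_t)$, we have $\theta_{t-1}\sim N(m_{t-1},v_{t-1}C_{t-1})$. Adding (5) gives $\theta_t\sim N(m_{t-1},v_tR_t)$, which is free of $v_{t-1}$. This is the reported prior, and conjugate updating gives the forecast and the posterior. ∎

### 3.3 Exact minimaxity

**Theorem 3.1.** *Let $\beta>1/2$.*

*(i) If $\delta\le\beta$, the discount DLM is exact minimax at every $t$ in the model of Lemma 2. With $\psi$ the digamma function and $\kappa(a)=a\psi(a)-a-\log\Gamma(a)$, the minimax risk is*

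$$r_t=\tfrac12\log Q_t+\kappa(n_t/2)-\kappa(\nu_t/2).$$

*(ii) If $\delta>\beta$, then in every random walk model it fails to be exact minimax at infinitely many $t$.*

*(iii) If $\beta<1$, it fails to be exact minimax at infinitely many $t$ under the standard walk, for every $\delta$ and every law of $\xi_0$.*

The full proof is in Appendix B. For part (ii), we first show that the forecasts identify the volatility posterior, whatever the steps are. We then show that these forecasts and posteriors are incompatible when $\delta>\beta$.

**Lemma 3.** *In a random walk model, suppose that for all $t>t_0$ we have $\nu_t>1$ and the forecast of (2) is correct. Then $\phi_t\mid y_{1:t}\sim\mathrm{Ga}(n_t/2,S_t/2)$ for all $t>t_0$.*

**Lemma 4.** *Let $(\theta_t,\sigma_t)$ be any process, not necessarily Markov, that is independent of the normal errors, and let $y_t=x_t^\top\theta_t+\sigma_t\varepsilon_t$. Suppose that, for all $t>t_0$, the laws of $y_t\mid y_{1:t-1}$ and $\phi_t\mid y_{1:t}$ are those reported by (2). Then $\delta\le\beta$.*

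For a drifting level, the corrected walk is the only solution, and the excess risk under any other walk does not fade.

**Theorem 3.2.** *Let $p=1$, $x_t=1$, $\delta<1$ and $1/2<\beta<1$. Start (2) in its steady state, $C_0=1-\delta$ and $n_0=1/(1-\beta)$. Let $\xi_1,\xi_2,\ldots$ be identically distributed, and let $\xi_0$ be arbitrary. Unless $\delta\le\beta$ and the steps follow the corrected walk,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_t>0 .$$

*Proof.* See Appendix D. ∎

### 3.4 Discussion

Under the standard walk, the variance of $\theta_t$ given the past data and both volatilities is $v_{t-1}C_{t-1}+v_tW_t$, while the recursion uses $v_t(C_{t-1}+W_t)$. The corrected walk supplies the difference through the state innovation. When the volatility falls, the difference is negative and must be taken out of $v_tW_t$. The threshold is the point at which there is always enough to take, and Theorem 3.1 shows that no other construction avoids it.

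The recursion defines a valid joint law for the observations for every $(\delta,\beta)$. It can always be derived from an evolution that uses the data, namely

$$\theta_t=m_{t-1}+(\sigma_t/\sigma_{t-1})(\theta_{t-1}-m_{t-1})+N(0,v_tW_t).$$

What fails for $\delta>\beta$ is its interpretation as inference about a process that moves independently of the forecaster's estimates.

Values on both sides of the threshold are in use. Takanashi and McAlinn (2019) use the discount factors 0.95 and 0.99 in both orders. Woitschig and West (2026) take $(\delta,\beta)=(0.999,0.925)$, although with lagged responses among the covariates, a case that we do not treat.

## 4 Extension to general errors and recursions

The discount DLM belongs to a large class of online methods that keep one location and one scale. The class also contains exponential smoothing with an exponentially weighted variance, and its robust and integrated score-driven variants. We now ask which members of the class are exact for some random walk.

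Let $p=1$ and $x_t=1$, so that $G$ acts on the line and $y_t=g_t\varepsilon_t$. A *two-number recursion* is a sequence $h_t=(m_t,s_t)\in G$ with

$$h_0=h,\qquad h_t=h_{t-1}U_t(z_t),\qquad z_t=(y_t-m_{t-1})/s_{t-1},$$

where the maps $U_t:\mathbb R\to G$ are measurable. A model has a *two-number filter* if, for some such recursion, $h_t^{-1}g_t$ is independent of $y_{1:t}$ for every $t$. The posterior is then a fixed shape, located at $m_t$ and scaled by $s_t$.

Replacing $(g_t,\varepsilon_t)$ by $(g_tk_t,k_t^{-1}\varepsilon_t)$, for constants $k_t\in G$, leaves the observations unchanged. We call this a *relabeling*.

**Theorem 4.1.** *Suppose that each $\varepsilon_t$ has a density $f_t$ with $\log f_t$ locally integrable, and that $\xi_0$ has a density bounded away from zero on compact sets. The model has a two-number filter if and only if, after a relabeling:*

*(a) the errors are standard normal;*

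*(b) $\xi_0\xi_1$ has an $NG$ law;*

*(c) for $t\ge2$, the step is given by (3) and (5), with time-varying parameters that satisfy $0<\delta_t\le\beta_t$ and $0<\nu_t\le n_{t-1}$.*

*The filter is then (2), with these parameters.*

*Proof.* See Appendix E. ∎

No smoothness of $f_t$ or $U_t$ is assumed, and no moments. Ferrante and Runggaldier (1990) showed, under smoothness conditions, that finite-dimensional filters require exponential families. Jorgensen and Marzouk (2025) characterize exact affine conditioning in a single update. Here equivariance determines the errors, the posterior and the evolution together.

A *two-number forecaster* predicts $y_t$ by a density $s_{t-1}^{-1}p_t(z_t)$. Call a model *observable* if, for each $t$, distinct laws of $g_t$ give distinct laws of $(y_j)_{j>t}$.

**Corollary 4.2.** *In an observable model satisfying the assumptions of Theorem 4.1, suppose a two-number forecaster is exact minimax at every $t$. Then (a)–(c) hold after a relabeling, and the forecaster is a discount DLM with $\delta_t\le\beta_t$.*

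*Proof.* By Lemma 1 the forecasts are correct, so the $z_t$ are independent. The sequence $(h_t^{-1}y_j)_{j>t}$ is a function of $(z_j)_{j>t}$, so its law given $y_{1:t}$ does not depend on $y_{1:t}$. By observability, the same is true of $h_t^{-1}g_t$. Theorem 4.1 applies. ∎

**Remark 4.1.** The usual models are observable. Let $\theta_t=\theta_{t-1}+\sigma_t\omega_t$, with $\omega_t$ independent of $\tau_t$. Suppose that $\varepsilon_t,\omega_t,\tau_t$ each have a moment of some positive order, and that the characteristic functions of $\varepsilon_t$ and $\omega_t$ vanish on no interval. Then the model is observable. If, in addition, the assumptions of Theorem 4.1 hold and some $\tau_t$ with $t\ge2$ is nondegenerate, no two-number forecaster is exact minimax at every $t$ (Appendix E.3). This covers the standard walk, log-normal volatility steps and Student errors.

## 5 Multivariate models and predictive density synthesis

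### 5.1 Multivariate models

Let $y_t\in\mathbb R^d$ be normal with mean $\Theta_t^\top x_t$ and covariance $\Sigma_t=\Phi_t^{-1}$. Under $NW(M,C,n,S)$, the precision $\Phi$ is Wishart $W_d(n,S^{-1})$, and $\operatorname{vec}\Theta\mid\Phi\sim N(\operatorname{vec}M,\Sigma\otimes C)$. The observation update is conjugate, so only the evolution step is in question. Put

$$\Lambda_d=\{0,1,\ldots,d-1\}\cup(d-1,\infty).$$

We use Gindikin's theorem (Gindikin, 1975; Peddada and Richards, 1991). For $a\ge0$ and $S\succ0$, there is a positive semidefinite random matrix $Z$ with $\mathbb E\,e^{-\operatorname{tr}(TZ)/2}=|I+S^{-1}T|^{-a/2}$ if and only if $a\in\Lambda_d$. Its law is $W_d(a,S^{-1})$.

**Theorem 5.1.** *Fix $C,R\succ0$, $n,\nu>d-1$ and $\beta>0$. There is a Markov kernel that carries $NW(M,C,n,S)$ to $NW(M,R,\nu,\beta S)$, for all $(M,S)$ in a nonempty open set, if and only if*

$$\beta R\succeq C\qquad\text{and}\qquad n-\nu\in\Lambda_d .$$

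*The kernel is unique up to null sets, and works for all $(M,S)$. It draws $\beta\Phi'$ from the law of $A$ given $A+B=\Phi$, where $A\sim W_d(\nu,I)$ and $B\sim W_d(n-\nu,I)$ are independent. It then draws*

$$\operatorname{vec}\Theta'\sim N(\operatorname{vec}\Theta,\ \Sigma'\otimes R-\Sigma\otimes C).$$

*Proof.* See Appendix C. ∎

The step for $\Phi$ is the matrix beta evolution of Uhlig (1994) and Windle and Carvalho (2014). The theorem is a comparison of experiments, with the kernel acting on the parameter instead of the data (cf. Hansen and Torgersen, 1974). It does not require a single discount factor: for general $W_t$, the first condition reads $W_t\succeq(\beta^{-1}-1)C_{t-1}$.

The second condition restricts the rule $n_t=\beta n_{t-1}+1$, with $\beta<1$. The drop $(1-\beta)n_{t-1}$ tends to one. For $d\ge3$ it therefore eventually leaves $\Lambda_d$, unless $n_0=1/(1-\beta)$. The beta-Bartlett evolution, which is used with this rule, depends on past data (see Peña and Irie, 2022). Theorem 5.1 shows when that dependence cannot be removed.

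### 5.2 Backward sampling for predictive synthesis

In dynamic BPS, the covariates are latent draws from the agents' forecast densities. Given those draws, and with $\delta\le\beta$, Lemma 2 supplies a state process for which the recursion is exact. Its trajectories can be sampled exactly.

**Proposition 5.2.** *In the model of Lemma 2, given $y_{1:T}$ and $g_{t+1:T}$,*

$$\phi_t-\beta\phi_{t+1}\sim\mathrm{Ga}\big((1-\beta)n_t/2,\ S_t/2\big),$$

*and, given also $\phi_t$,*

$$\theta_t\sim N\big(m_t+\lambda_t(\theta_{t+1}-m_t),\ v_t(1-\lambda_t)C_t\big),\qquad \lambda_t=\delta\,v_t/v_{t+1}.$$

*Proof.* By the Markov property, it suffices to condition on $y_{1:t}$ and $g_{t+1}$. Given $y_{1:t}$, the variables $\beta\phi_{t+1}$ and $\phi_t-\beta\phi_{t+1}$ are independent gamma variables. Given both precisions, $(\theta_t,\theta_{t+1})$ is normal, with variances $v_tC_t$ and $v_{t+1}C_t/\delta$ and covariance $v_tC_t$. Thus $\theta_{t+1}$ carries no further information about $\phi_t$, and normal conditioning gives the second formula. ∎

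The usual sampler has $\delta$ in place of $\lambda_t$, so the correction costs nothing to implement.

## 6 Summary and Additional Comments

For $\beta>1/2$, the discount DLM is exact minimax for some random walk precisely when $\delta\le\beta$. A walk that achieves this is (3) with (5), and the standard walk (4) does not when $\beta<1$. For a drifting level, the corrected walks are the only random walks with a two-number filter, and their errors must be normal.

The results have limits. The constant in Theorem 3.2 is not explicit, and it may be small for discount factors near one. The restriction $\beta>1/2$ enters only through the first moments used in Lemma 3. We claim no minimaxity for $d\ge2$, or for BPS after the agent draws are integrated out. It remains open whether a filter with more than two statistics can be exact while remembering the mean for longer than the volatility.

---

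# Supplementary material

## A Proof of Lemma 1

Let $q^h$ be the forecast written in the coordinates $y^0$. Put $\zeta=g_k^0$ and $p^0=p(\cdot\mid g_t^0)$. Then $\mathcal R_t(g,q)=\mathbb E\,\mathsf{KL}(p^0\|q^{g\zeta^{-1}})$. If $q^h$ is free of $h$, the risk is constant. It then equals $r_t+\Delta_t$, because $q_t^*=\mathbb E[p^0\mid y^0_{1:t-1}]$.

For the lower bound, let $\lambda=d\theta\,d\sigma/\sigma$, which is right invariant. Take a compact $K\subset G$ that contains the identity and has $P(\zeta\in K)>0$. The sets $F_N=\{|\theta|\le e^{2N},\ |\log\sigma|\le N\}$ satisfy $\lambda(F_NK)/\lambda(F_N)\to1$. On the event $\zeta\in K$, we have $F_NK\zeta^{-1}\supset F_N$. Hence

$$\int_{F_NK}\mathcal R_t(g,q)\,\lambda(dg)\ \ge\int_{F_N}\mathbb E\big[1_{\{\zeta\in K\}}\mathsf{KL}(p^0\|q^h)\big]\lambda(dh)\ \ge\ \lambda(F_N)\,\mathbb E\big[1_{\{\zeta\in K\}}\mathsf{KL}(p^0\|q_K)\big],$$

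where $q_K=\mathbb E[p^0\mid y^0_{1:t-1},\zeta\in K]$. Letting $N\to\infty$ bounds the maximum risk below by the last expectation. As $K\uparrow G$, we have $q_K\to q_t^*$ almost everywhere. Fatou's lemma, applied to the nonnegative integrand $p^0\log(p^0/q_K)-p^0+q_K$, gives the bound $r_t$. ∎

## B Proof of Theorem 3.1

We use the following fact.

**(M)** *If $X>0$ and $\mathbb EX^a<\infty$ for some $a>0$, then $w\mapsto\mathbb EX^{iw}$ vanishes on no real interval.*

Indeed, $\mathbb EX^s$ is analytic for $0<\operatorname{Re}s<a$ and continuous up to $\operatorname{Re}s=0$. If it vanished on a boundary interval, Schwarz reflection would make it vanish identically.

### B.1 Proof of Lemma 3

Fix $t>t_0$, and put

$$s_t=\sqrt{S_t},\qquad \tilde\sigma=\sigma_t/s_t,\qquad \tilde\theta=(\theta_t-m_t)/s_t,\qquad \tilde y_j=(y_j-x_j^\top m_t)/s_t\quad(j>t).$$

The forecasts are correct, so (2) shows that $(\tilde y_j)_{j>t}$ is independent of $y_{1:t}$, and that its law is invariant under a global change of sign. Each $\tilde y_j$ is integrable because the degrees of freedom exceed one. On the other hand, (1) gives $\tilde y_j=x_j^\top\tilde\theta+\tilde\sigma Y_j$, where $(Y_j)_{j>t}$ is independent of $(g_t,y_{1:t})$.

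*Step 1: what the future identifies.* The vectors $x_j$, $j>t$, span $\mathbb R^p$. Choose finitely supported coefficients $c\ne0$ and $c'$ with $\sum c_jx_j=0$ and $\sum c_j'x_j=x_t$. With $D=\sum c_jY_j$ and $L=\sum c'_jY_j$,

$$\sum c_j\tilde y_j=\tilde\sigma D,\qquad \sum c'_j\tilde y_j=x_t^\top\tilde\theta+\tilde\sigma L.$$

The variable $D$ has a density, so it is nonzero almost surely. Integrability of the first sum gives $\mathbb E\tilde\sigma<\infty$ and $\mathbb E|D|<\infty$. Integrability of the second gives $\mathbb E|L|<\infty$ by Fubini's theorem, and then $\mathbb E|x_t^\top\tilde\theta|<\infty$.

For real $w$, the product $\mathbb E[\tilde\sigma^{iw}\mid y_{1:t}]\,\mathbb E|D|^{iw}$ is nonrandom. By (M) and continuity in $w$, $\tilde\sigma$ is independent of $y_{1:t}$. The sign symmetry gives

$$0=\mathbb E[x_t^\top\tilde\theta\,\tilde\sigma^{iw}\mid y_{1:t}]\ \mathbb E|D|^{iw}+\mathbb E\tilde\sigma^{1+iw}\ \mathbb E[L|D|^{iw}].$$

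By (M) again, the first factor is nonrandom for all $w$. Therefore

$$\mathbb E[x_t^\top\tilde\theta\mid\tilde\sigma,y_{1:t}]=\mu(\tilde\sigma)$$

for a function $\mu$ that does not involve the data.

*Step 2: a Stein-type identity.* Take expectations given $y_{1:t-1}$. Let $\chi$ be bounded with compact support in $(0,\infty)$. We have $e_t=\sigma_t\varepsilon_t+x_t^\top(\theta_t-m_{t-1})$, where $e_t$ is integrable and $\varepsilon_t$ is independent of $g_t$. Hence

$$\mathbb E[\sigma_t\varepsilon_t\,e_t\,\chi(\sigma_t)]=\mathbb E[\sigma_t^2\chi(\sigma_t)].$$

By (2), also $\sigma_t\varepsilon_t=e_t/Q_t-s_tx_t^\top\tilde\theta$. Conditioning on $(\tilde\sigma,y_t)$ shows that the left side is the mean of the integrable variable

$$\{e_t^2/Q_t-s_te_t\mu(\tilde\sigma)\}\,\chi(s_t\tilde\sigma).$$

The law of $(e_t,\tilde\sigma)$ is unchanged by $e_t\mapsto-e_t$, and $s_t$ is even in $e_t$. Averaging over this reflection removes the term in $\mu$. Replacing $\chi$ by $\chi/\sigma^2$ and using monotone convergence, we obtain

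$$\mathbb E[(e_t^2\phi_t/Q_t)\,\chi(\sigma_t)]=\mathbb E\,\chi(\sigma_t)\quad\text{for all bounded }\chi.\tag{6}$$

*Step 3: solving it.* Put $B=e_t^2/(Q_tS_t)\sim\mathrm{Beta}(1/2,\nu_t/2)$ and $\tilde\phi=S_t\phi_t=\tilde\sigma^{-2}$. These are independent, and

$$e_t^2\phi_t/Q_t=B\tilde\phi,\qquad \phi_t=(1-B)\tilde\phi/(\beta S_{t-1}).$$

Take $\chi(\sigma_t)=\phi_t^{iw}$ in (6). The beta integrals give $\mathbb E(1-B)^{iw}\neq0$ and $\mathbb E[B(1-B)^{iw}]=\mathbb E(1-B)^{iw}/(n_t+2iw)$. Thus

$$\mathbb E\tilde\phi^{1+iw}=(n_t+2iw)\,\mathbb E\tilde\phi^{iw}.$$

So the law $\varrho$ of $u=\log\tilde\phi$ satisfies $2\varrho'=(n_t-e^u)\varrho$ in the sense of distributions. It follows that $\varrho\propto\exp(n_tu/2-e^u/2)$, that is, $\tilde\phi\sim\chi^2_{n_t}$. Since $\tilde\phi$ is independent of $y_{1:t}$, the lemma follows. ∎

### B.2 Proof of Lemma 4

Conditioning on $y_{1:t_0}$ preserves the assumptions, so take $t_0=0$. Fix $T\ge2$. The error $e_t$ is affine in the data; let $a_t=\partial e_t/\partial y_1$. The coefficient of $y_1^2$ in $S_T$ is

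$$c_T=\sum_{t=1}^T\beta^{T-t}a_t^2/Q_t .$$

By assumption, the joint density of $(y_{1:T},\phi_T)$ is proportional to

$$\prod_{t=1}^T S_{t-1}^{\nu_t/2}S_t^{-n_t/2}\ \cdot\ S_T^{n_T/2}\phi_T^{n_T/2-1}e^{-S_T\phi_T/2}.$$

Each $S_t$ is a polynomial in $y_1$ that is at least $\beta^tS_0$. For fixed $(y_{2:T},\phi_T)$, the log density is therefore $-c_T\phi_Ty_1^2/2+O(|y_1|)$ as $|y_1|\to\infty$.

The error $\varepsilon_1$ is independent of $(g_1,y_{2:T},\phi_T)$. So the density of $y_1$ given $(y_{2:T},\phi_T)$ is a mixture of the densities $N(x_1^\top\theta_1,1/\phi_1)$. If the mixing law gives positive mass to $\{\phi_1<b\}$, the mixture is at least $\exp\{-by_1^2/2-O(|y_1|)\}$. Consequently

$$\phi_1\ge c_T\phi_T\quad\text{almost surely}.\tag{7}$$

We now compare tails. Marginally $\phi_1\sim\mathrm{Ga}(\nu_1/2,\beta S_0/2)$, so $\log P(\phi_1>u)\sim-\beta S_0u/2$. The statistic $S_T$ comes arbitrarily close to $\beta^TS_0$ with positive probability, so

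$$\liminf_{u\to\infty}u^{-1}\log P(\phi_T>u)\ge-\beta^TS_0/2.$$

Hence (7) forces $c_T\le\beta^{T-1}$. Letting $T\to\infty$,

$$\sum_{t\ge1}\beta^{1-t}a_t^2/Q_t\le1.\tag{8}$$

Next we compute the same sum with $\delta$ in place of $\beta$. The recursion gives

$$C_t^{-1}=\delta C_{t-1}^{-1}+x_tx_t^\top,\qquad C_t^{-1}m_t=\delta C_{t-1}^{-1}m_{t-1}+x_ty_t.$$

Thus $\partial m_t/\partial y_1=\delta^{t-1}C_tx_1$, and $a_t=-\delta^{t-1}x_t^\top R_tx_1$ for $t\ge2$. Put $u_t=\delta^{t-1}x_1^\top C_tx_1$. Then

$$a_1^2/Q_1=1-u_1,\qquad \delta^{1-t}a_t^2/Q_t=u_{t-1}-u_t\quad(t\ge2).$$

The least eigenvalue of $(\delta^tC_t)^{-1}=C_0^{-1}+\sum_{s\le t}\delta^{-s}x_sx_s^\top$ tends to infinity, so $u_t\to0$. Therefore

$$\sum_{t\ge1}\delta^{1-t}a_t^2/Q_t=1.\tag{9}$$

The first term is $1/Q_1<1$, so some later term is positive. If $\beta<\delta$, the sum in (8) is then strictly larger than the sum in (9), a contradiction. ∎

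### B.3 Completion of the proof

*Part (i).* Minimaxity follows from Lemmas 1 and 2, once $r_t$ is finite. Given the past, put $S=\beta S_{t-1}$, and let $\hat q_t$ be the Student forecast. Then

$$\mathbb E\log p(y_t\mid g_t)=-\tfrac12\log(\pi eS)+\tfrac12\psi(\nu_t/2),$$

$$-\mathbb E\log \hat q_t(y_t)=\tfrac12\log(\pi Q_tS)+\log\frac{\Gamma(\nu_t/2)}{\Gamma(n_t/2)}+\frac{n_t}2\{\psi(n_t/2)-\psi(\nu_t/2)\}.$$

The sum of these is the stated value of $r_t$.

*Part (ii).* Since $\beta>1/2$, we have $\nu_t>1$ for large $t$. If the DLM were exact minimax for all large $t$, Lemmas 1, 3 and 4 would give $\delta\le\beta$.

*Part (iii).* By (ii), we may assume $\delta\le\beta<1$. Suppose the forecasts are correct for all $t>t_0$ under the standard walk, where $t_0$ is so large that $\nu_t>1$. Choose $c\neq0$, supported on $t_0<t\le T$, with $\sum c_tx_t=0$. By Lemmas 2 and 3, the law of $(y_{t_0+1:T},\phi_T)$ given $y_{1:t_0}$ is the same as under the corrected walk. So $\sum c_ty_t/\sigma_T$ has the same law under both walks.

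Put $b_t=\sum_{j\ge t}c_jx_j$, so that $b_{t_0+1}=b_{T+1}=0$. Put also $w_t=v_t/v_T=\prod_{j=t+1}^T(\gamma_j/\beta)$. Given the $\gamma_j$, the variable $\sum c_ty_t/\sigma_T$ is centered normal. Under the standard and corrected walks, its variance is, respectively,

$$V=\sum_t w_t\,(c_t^2+b_t^\top W_tb_t),\qquad V'=V+\sum_t(w_t-w_{t-1})\,b_t^\top C_{t-1}b_t .$$

Normal scale mixtures determine their mixing laws, so $V$ and $V'$ have the same law.

The coefficient of $w_t$ in $V'$ is $c_t^2+b_t^\top R_tb_t-b_{t+1}^\top C_tb_{t+1}$. This is nonnegative, because

$$\min_c\{c^2+(b+cx_t)^\top R_t(b+cx_t)\}=b^\top C_tb.$$

Both essential suprema are therefore obtained by setting every $\gamma_j=1$, which gives $w_t=\beta^{t-T}$. At this point $w_t<w_{t-1}$ for all $t$, and some $b_t$ is nonzero. Hence $\operatorname{ess\,sup}V'<\operatorname{ess\,sup}V$, a contradiction. ∎

## C Proof of Theorem 5.1

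*Sufficiency.* Changing the common scale of $A$ and $B$ from $I$ to $S^{-1}$ tilts their joint law by a function of $A+B$. So the law of $A$ given $A+B$ does not depend on $S$. It follows that $\beta\Phi'\sim W_d(\nu,S^{-1})$ and $\beta\Phi'\preceq\Phi$. Hence $\Sigma'\succeq\beta\Sigma$, and

$$\Sigma'\otimes R-\Sigma\otimes C\succeq\Sigma\otimes(\beta R-C)\succeq0.$$

Given $(\Phi,\Phi')$, adding the covariances gives $\operatorname{vec}\Theta'\sim N(\operatorname{vec}M,\Sigma'\otimes R)$, as required.

*Necessity and uniqueness.* After a translation, the open set contains a point $(0,\bar S)$. Let $\mathbb E_0$ refer to the joint law of the old state $g$ and the new state $g'$ at this point. For a nearby $(M,S)$, let $\ell(g)$ and $\ell'(g')$ be the likelihood ratios of the input and output laws with respect to $(0,\bar S)$. The kernel is the same at both points, so

$$\mathbb E_0[\ell(g)\mid g']=\ell'(g').\tag{10}$$

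Write $S=\bar S+T-M^\top C^{-1}M$, with $T$ symmetric. Then (10) reads

$$\begin{aligned}
\log\mathbb E_0\big[e^{-\operatorname{tr}(T\Phi)/2+\operatorname{tr}(M^\top C^{-1}\Theta\Phi)}\,\big|\,g'\big]
={}&-\frac{n-\nu}2\log\frac{|S|}{|\bar S|}-\frac\beta2\operatorname{tr}(T\Phi')+\operatorname{tr}(M^\top R^{-1}\Theta'\Phi')\\
&+\frac12\operatorname{tr}\{\Phi'M^\top(\beta C^{-1}-R^{-1})M\}.
\end{aligned}\tag{11}$$

For almost every $g'$, this holds on a countable dense set of $(T,M)$ near zero. By convexity and continuity, it holds for all $(T,M)$ near zero. It therefore determines the law of $(\Phi,\Theta\Phi)$ given $g'$. This determines the joint law of $(g,g')$, and so the kernel.

Set $M=0$. Then $Z=\Phi-\beta\Phi'$ has transform $|I+\bar S^{-1}T|^{-(n-\nu)/2}$. Log-convexity gives $n\ge\nu$. Taking $T$ of rank one shows that each $w^\top Zw$ is a gamma variable or zero, so $Z\succeq0$. Gindikin's theorem gives $n-\nu\in\Lambda_d$.

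Now set $T=0$ and $M=r\,uw^\top$, with $w\ne0$. The second derivative of (11) at $r=0$ is a variance, so

$$(n-\nu)(u^\top C^{-1}u)(w^\top\bar S^{-1}w)+(w^\top\Phi'w)\,u^\top(\beta C^{-1}-R^{-1})u\ge0 .$$

Since $w^\top\Phi'w$ is unbounded, $\beta C^{-1}\succeq R^{-1}$. This is equivalent to $\beta R\succeq C$. ∎

## D Proof of Theorem 3.2

For $k\ge3$, consider the block invariant

$$\big((y_{j+i}-y_{j+1})/|y_{j+2}-y_{j+1}|\big)_{i\le k}.$$

Under the model, it is independent of $y_{1:j}$ and has a law $P_k$ that does not depend on $j$. The same holds under the joint law defined by the steady state forecasts, with a law $\hat P_k$. The chain rule and the data processing inequality give

$$\sum_{t=j+1}^{j+k}\Delta_t\ge\mathsf{KL}(P_k\|\hat P_k).$$

The conclusion follows if $P_k\ne\hat P_k$ for some $k$. Suppose, then, that $P_k=\hat P_k$ for all $k$.

Extend both processes to all integer times. For the walk, use i.i.d. steps and errors, with $g_0$ the identity. For the recursion, use i.i.d. standardized forecast errors, with $(m_0,S_0)=(0,1)$. Every location-scale invariant statistic then has the same law for the two sequences.

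In the second process, the ratios $S_{t-1}/S_t=(1-B_t)/\beta$ are i.i.d., with $B_t\sim\mathrm{Beta}(1/2,\nu_t/2)$. They are nondegenerate with mean one, so $S_{-j}\to0$ exponentially fast, almost surely. Since $\delta e_t^2\le S_t$, the sequence $m_{-j}$ is bounded. Iterating the recursion backward gives

$$m_t=(1-\delta)\sum_{j\ge0}\delta^jy_{t-j},\qquad S_0=\delta\sum_{j\ge0}\beta^j(y_{-j}-m_{-j-1})^2 .$$

These formulas are equivariant. They therefore also define, almost surely, a statistic $\hat h=(m_0,\sqrt{S_0})$ of the past $(y_t)_{t\le0}$ of the first process. The sequence $(\hat h^{-1}y_t)_{t\ge1}$ is invariant, so it has the law given by the forecasts.

This sequence is also the observation sequence of a random walk model, with the original steps and with $\xi_0$ replaced by $\hat h^{-1}g_0$. In that model, all the forecasts are correct. By Lemma 3, the law of $(y_t,\phi_t)$ given $y_{1:t-1}$ is the reported one. Thus $y_t\mid\phi_t\sim N(m_{t-1},Q_t/\phi_t)$, and removing the normal error gives $\theta_t\mid\phi_t\sim N(m_{t-1},R_t/\phi_t)$. The priors and posteriors are therefore the reported ones for $t\ge1$.

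The kernel $g\mapsto g\xi_2$ commutes with left translations. So it carries $NG(m,C_1,n_1,S)$ to $NG(m,R_2,\nu_2,\beta S)$ for all $(m,S)$. Theorem 5.1, with $d=1$, shows that $\delta\le\beta$ and that the step is the corrected one. ∎

## E Proof of Theorem 4.1 and Remark 4.1

Sufficiency is the calculation of Lemma 2 with time-varying parameters. We prove necessity.

### E.1 The errors are normal and the prior is normal-gamma

Let $\rho_t$ be the law of $h_t^{-1}g_t$, and let $\pi_t$ be that of $h_{t-1}^{-1}g_t$. Suppose that $\rho_{t-1}$ has a density bounded away from zero on compact sets, as $\rho_0$ does. The law $\pi_t$ is the convolution of $\rho_{t-1}$ with that of $\xi_t$, so it has the same property. Its log density $F$, relative to the left invariant measure $d\theta\,d\sigma/\sigma^2$, is therefore locally integrable. Derivatives below are taken in the sense of distributions.

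Put $L=\log f_t$ and $\ell_z(g)=L((z-\theta)/\sigma)$. For $V\in G$, write $(VF)(g)=F(V^{-1}g)$, so that $V\ell_z=\ell_{Vz}$.

By Bayes' formula, for every $z$ outside a null set, $F+\ell_z-\log\sigma$ equals the log density of $\rho_t$ translated by $U_t(z)$, up to a constant. Take two such points $z,z'$, and put $V=U_t(z')U_t(z)^{-1}$. Then

$$VF-F=\ell_{z'}-\ell_{Vz}+\text{constant}.\tag{12}$$

The graph of $U_t$ over these points has only countably many isolated points. For any other $z$, choose $z_k\to z$, with $z_k\ne z$, such that the corresponding $V_k$ tend to the identity. No $V_k$ equals the identity, since (12) would then make $L$ constant.

Write $V_k=\exp(r_kX_k)$, where $r_k\to0$ and $X_k$ is a unit vector in the Lie algebra. Pass to a subsequence along which $X_k\to X$. Then $(V_kF-F)/r_k\to XF$, which is a linear combination of $\partial_\theta F$ and $(\theta\partial_\theta+\sigma\partial_\sigma)F$. Also,

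$$\ell_{z_k}-\ell_{V_kz}=(z_k-V_kz)\{\dot\ell_z+o(1)\},\qquad \dot\ell_z=\sigma^{-1}L'((z-\theta)/\sigma).$$

The distribution $\dot\ell_z$ is not constant, because $L$ is not. Divide (12) by $r_k$ and test against functions of integral zero. This shows that $(z_k-V_kz)/r_k$ has a finite limit $c$, and that

$$XF=c\,\dot\ell_z+\text{constant}.$$

If $c=0$, translation by $\exp(rX)$ would multiply $\pi_t$ by a constant, necessarily one. This is impossible, because no probability law on $G$ is invariant under a noncompact subgroup. Hence, for almost all $z$,

$$\dot\ell_z\in E:=\operatorname{span}\{1,\ \partial_\theta F,\ (\theta\partial_\theta+\sigma\partial_\sigma)F\}.$$

Since $\dim E\le3$, three distinct points $z_i$ give a nontrivial relation $\sum_ic_i\dot\ell_{z_i}=c_0$, with $c_1\ne0$, say. In the coordinates $a=-\theta/\sigma$ and $b=1/\sigma$, it reads

$$\sum_{i=1}^3c_iL'(a+z_ib)=c_0/b .$$

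We eliminate terms as in the Darmois-Skitovich theorem. Applying $(\partial_b-z_2\partial_a)(\partial_b-z_3\partial_a)$ gives

$$c_1(z_1-z_2)(z_1-z_3)\,L'''(a+z_1b)=2c_0/b^3.$$

The left side depends only on $a+z_1b$, and the right side only on $b$. So $c_0=0$ and $L'''=0$. Thus $f_t$ is normal, and we relabel to make it standard.

Now $\dot\ell_z=(\theta-z)\phi$, so $E=\operatorname{span}\{1,\phi,\theta\phi\}$. Integrating $\partial_\theta F\in E$ gives

$$F=\alpha_1\theta^2\phi+\alpha_2\theta\phi+\alpha_3\theta+F_0(\sigma).$$

The condition $(\theta\partial_\theta+\sigma\partial_\sigma)F\in E$ then forces $\alpha_3=0$ and $F_0=\alpha_4\phi+\alpha_5\log\sigma+\alpha_6$. An integrable density of this form is $NG$. So $\pi_t$ is $NG$, and therefore so is $\rho_t$. Its density is positive and continuous, and the induction continues. This proves (a) and (b).

### E.2 The steps are the corrected ones

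Let $t\ge2$. The kernel $g\mapsto g\xi_t$ carries the $NG$ law $\rho_{t-1}$ to the $NG$ law $\pi_t$, and it commutes with left translations. So there are constants $\beta_t>0$ and $c$ such that, for all $(m,S)$, it carries

$$NG(m,C_{t-1},n_{t-1},S)\quad\text{to}\quad NG(m+c\sqrt S,R_t,\nu_t,\beta_tS).$$

Apply (10) with $m=0$ and $S$ varying around one. The function

$$S\mapsto\log\mathbb E_0[e^{-(S-1)\phi/2}\mid g']$$

is convex. Its second derivative at $S=1$ is

$$\frac{n_{t-1}-\nu_t}{2}-\frac{c\,\theta'\phi'}{4R_t}.$$

Since $\theta'\phi'$ is unbounded in both directions, $c=0$. Theorem 5.1, with $d=1$, now gives $\nu_t\le n_{t-1}$ and $\delta_t:=C_{t-1}/R_t\le\beta_t$, and it identifies the step as (3) with (5). ∎

### E.3 Details for Remark 4.1

In the model of the remark,

$$\big(y_{t+1},\ \log|y_{t+3}-y_{t+2}|\big)=\big(\theta_t+\sigma_{t+1}(\omega_{t+1}+\varepsilon_{t+1}),\ \log\sigma_{t+1}+Z\big).$$

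Here $Z$ is independent of the other variables on the right, and $e^Z$ has a moment of positive order. By (M), we can deconvolve $Z$ from the second coordinate. Given $\sigma_{t+1}$, we can then deconvolve $\sigma_{t+1}(\omega_{t+1}+\varepsilon_{t+1})$ from the first, since its characteristic function is nonzero on a dense set. This recovers the law of $(\theta_t,\log\sigma_t+\log\tau_{t+1})$. A last use of (M) removes $\log\tau_{t+1}$. The model is therefore observable.

After any relabeling of this model, the variance of $(\theta_t-\theta_{t-1})/\sigma_t$ given $\tau_t$ does not depend on $\tau_t$. Under (5), it equals $R_t-C_{t-1}/\tau_t^2$. So condition (c) fails when $\tau_t$ is nondegenerate, and Corollary 4.2 gives the claim. ∎
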